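\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\def\rbb{\mathbb{R}}
\def\one{\mathbf{1}}
\def\ii{\mathrm{i}}
\def\erec{\eta_{\rm rec}}
\renewcommand{\thesection}{\Roman{section}}

\title{\bf Graph Theoretic Limits on Mean Square Consensus in a Direct Coupled Coherent Quantum Observer Network for a Single Qubit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how closely the outputs of a direct coupled quantum observer network can follow a qubit variable when the outputs are not averaged. The qubit has zero Hamiltonian. The observer has $N$ oscillators on a connected graph, a positive definite quadratic Hamiltonian with unrestricted coupling strengths, and a zero mean initial state uncorrelated with the qubit. Its error is the time averaged mean square error of its worst output. Petersen's construction has error at least $1/2$ on every graph. For reciprocal networks, we show that the infimum of the error lies between $1/(2(N+1-\vartheta))$ and $1/(2(N+1-\bar\chi))$, where $\vartheta$ is the Lov\'asz number and $\bar\chi$ is the clique cover number. This determines it exactly on perfect graphs and to within a factor of two on all graphs. A non-reciprocal network whose frequencies span a ratio $\rho$ can improve on this by at most a factor of order $\log\rho/\log\log\rho$. This order is attained on a family of graphs in which the qubit may couple to every oscillator. An example is included.
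\end{abstract}

\section{Introduction}
A direct coupled coherent quantum observer is a quantum system which estimates a variable of a quantum plant through a Hamiltonian interaction alone; see \cite{P1,P2}. Petersen has constructed networks of such observers, on a chain in \cite{P3} and on an arbitrary connected graph with a qubit plant in \cite{P4}. A chain suited to optical implementation is given in \cite{PH1}. These networks are closed systems and their outputs oscillate for ever, so consensus is established only for the time averages of the outputs. An external field can damp the oscillations \cite{PH2}, but the system is then no longer closed. Mean square criteria for direct coupled observers are studied in \cite{VP}, which gives first order optimality conditions for an oscillator plant and an observer with no graph constraint.

We ask how small the oscillations in the setting of \cite{P4} can be made at all $N$ nodes of a given connected graph $G$. That is, we square the error before averaging it over time, and we take the worst node. As in \cite{P4}, the plant Hamiltonian is zero and the observer Hamiltonian is positive definite. We put no bound on the coupling strengths, and we take the initial observer state to have zero mean and to be uncorrelated with the plant.

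The network of \cite{P4} has error at least $1/2$ for every graph and every choice of weights (Theorem \ref{T1}). It belongs to the larger class of reciprocal networks, in which positions couple to positions and momenta to momenta. If $G$ is perfect, with independence number $\alpha(G)$, then the infimum of the error over this class is exactly
\[
\frac{1}{2(N+1-\alpha(G))}.
\]
For example, it is $1/(N+2)$ on a chain with $N$ even. For general $G$, we bound the infimum to within a factor of two using the Lov\'asz number and the clique cover number (Theorem \ref{T2}). Reciprocity cannot be dropped from this result. There are graphs on which the reciprocal optimum is $1/6$, while non-reciprocal networks coupled to the plant at every node have error $O(1/N)$ (Theorem \ref{T4}). However, a large improvement requires an extremely wide range of frequencies (Theorem \ref{T3}).

Our reciprocal lower bound uses the tensor product argument of Lov\'asz \cite{L79}. The construction uses Foster's synthesis \cite{F24}, together with an idea from structural acoustics: one mass can be kept nearly at rest by undamped attachments which share the motion equally among the modes \cite{RCA}. The additional difficulty here is that each attachment is an observer element whose own output must also be accurate. The non-reciprocal lower bound is a displacement rank argument, in the spirit of \cite{BT}.

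\section{Quantum Systems}
\noindent{\bf Quantum Plant}

The plant is a qubit with zero Hamiltonian, and $x_p=(\sigma_1,\sigma_2,\sigma_3)^T$ is its vector of spin operators. The variable to be estimated is $z_p=C_px_p$. We normalize the real row vector $C_p$ to have unit length, so that $z_p^2=I$.

\medskip
\noindent{\bf Quantum Observer Network}

Let $G$ be a connected graph with nodes $1,\ldots,N$ and edge set $E$. Let $\mathcal P$ be a non-empty set of nodes, namely those which may be coupled to the plant. Thus $G$ is the graph of \cite{P4} with the plant node deleted. If this deletion leaves several components, they can be treated separately.

Node $j$ carries one oscillator, whose position and momentum operators form the vector $x_{oj}$. The stacked vector $x_o$ satisfies $[x_o,x_o^T]=2\ii\Theta$, where
\[
\Theta=\diag(J,\ldots,J),\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
The total Hamiltonian and the outputs are
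\begin{equation}\label{ham}
\mathcal H_a=\tfrac14x_o^TRx_o+\tfrac12z_pb^Tx_o,\qquad z_{oj}=C_{oj}x_{oj}.
\end{equation}
Here $R$ is real, symmetric and positive definite, $b\in\rbb^{2N}$ and $C_{oj}\in\rbb^{1\times2}$. We require that the $2\times2$ block $R_{ij}$ vanishes for distinct non-adjacent $i,j$, and that the block $b_j$ vanishes for $j\notin\mathcal P$.

Since $z_p$ commutes with $\mathcal H_a$, it is constant. The observer obeys $\dot x_o=\Theta(Rx_o+bz_p)$; e.g., see \cite{P4,JNP}. Define the real quantities
\begin{equation}\label{signal}
u=-R^{-1}b,\qquad x(t)=e^{\Theta Rt}u,\qquad y_j(t)=C_{oj}x_j(t),
\end{equation}
where $x_j(t)=(q_j(t),p_j(t))^T$ is the $j$th block of $x(t)$. Solving the observer equation gives
\begin{equation}\label{solution}
z_{oj}(t)=\big(y_j(0)-y_j(t)\big)z_p+C_{oj}\big(e^{\Theta Rt}x_o(0)\big)_j .
\end{equation}
The matrix $\Theta R$ is similar to the non-singular skew-symmetric matrix $R^{1/2}\Theta R^{1/2}$. Hence $e^{\Theta Rt}$ is a sum of sinusoids with at most $N$ positive frequencies and no constant term. Write $\overline{f}=\lim_{T\to\infty}\frac1T\int_0^Tf(t)dt$. The time averaged consensus condition of \cite{P4} is $\overline{z_{oj}}=z_p$ for all $j$, and by (\ref{solution}) it is equivalent to
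\begin{equation}\label{consensus}
y_j(0)=1,\qquad j=1,\ldots,N.
\end{equation}

We fix an initial state which is the product of a plant state and an observer state with zero mean and finite second moments, such as the vacuum. Expectation in this state is denoted by $\langle\cdot\rangle$.

\begin{definition}
An \emph{observer network} on $(G,\mathcal P)$ is a system (\ref{ham}) satisfying (\ref{consensus}). Its \emph{mean square consensus error} is
\[
\eta=\max_j\ \overline{\big\langle(z_{oj}-z_p)^2\big\rangle}.
\]
The network is \emph{reciprocal} if canonical variables can be chosen at each node so that $C_{oj}=[c_j\ \ 0]$ and
\[
x^TRx=q^TKq+p^TWp
\]
for symmetric matrices $K,W$. Here $q$ and $p$ collect the position and momentum components of $x$. The infimum of $\eta$ over reciprocal observer networks is denoted by $\erec(G,\mathcal P)$.
\end{definition}

Reciprocity is time reversal symmetry of the observer. In circuit terms, it permits capacitive and inductive couplings and excludes gyrators. It places no condition on $b$.

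By the assumption on the state, the two terms of (\ref{solution}) are uncorrelated. Therefore $\langle(z_{oj}(t)-z_p)^2\rangle$ equals $y_j(t)^2$ plus a bounded non-negative noise term. Replacing $(b,C_{oj})$ by $(\kappa b,C_{oj}/\kappa)$ leaves $y_j$ unchanged and divides the noise term by $\kappa^2$. Consequently,
\begin{equation}\label{scaling}
\eta\ge\eta_0:=\max_j\overline{y_j^2},\qquad\text{and}\qquad \eta\to\eta_0\ \text{ as }\kappa\to\infty .
\end{equation}
It is therefore enough to study $\eta_0$.

\begin{remark}\label{R1}
The cosine coefficients of $y_j$ sum to one, and there are at most $N$ of them. By the Cauchy--Schwarz inequality, every observer network has $\eta\ge1/(2N)$.
\end{remark}

\noindent{\bf Graph Parameters}

Let $\alpha(G)$ be the largest size of an independent set and $\mu(G)$ the largest size of a matching. Let $\bar\chi(G)$ be the least number of cliques which partition the nodes. By \cite[Theorem 5]{L79}, the Lov\'asz number is
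\begin{equation}\label{theta}
\vartheta(G)=\max\sum_{j=1}^N(d^Tv_j)^2,
\end{equation}
where the maximum is over real unit vectors $d,v_1,\ldots,v_N$ such that $v_i^Tv_j=0$ for all $\{i,j\}\in E$. It satisfies $\alpha(G)\le\vartheta(G)\le\bar\chi(G)$ \cite{L79}. The nodes missed by a maximum matching are independent, and together with its edges they give a partition into cliques. Hence
\begin{equation}\label{sandwich}
N-2\mu(G)\le\alpha(G)\le\vartheta(G)\le\bar\chi(G)\le N-\mu(G).
\end{equation}
For a perfect graph, $\alpha(G)=\bar\chi(G)$ \cite{L72}. For a bipartite graph, K\"onig's theorem gives $\alpha(G)=N-\mu(G)$.

\section{Bounding the Error of a Reciprocal Observer Network}
We begin with a matrix inequality.

\begin{lemma}\label{L1}
Let $\Gamma$ be a real symmetric $N\times N$ matrix with $0\le\Gamma\le I$, and let $\Delta$ be its diagonal part. Then
\[
\Gamma\le(N+1-\tr\Gamma)\Delta .
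\]
\end{lemma}
\begin{proof}
If a diagonal entry of $\Gamma$ is zero, then so are its row and column, and deleting them only strengthens the claim. We may therefore assume $0<\Delta\le I$. The matrix $\tilde\Gamma=\Delta^{-1/2}\Gamma\Delta^{-1/2}$ has trace $N$. It has the same eigenvalues as $\Gamma^{1/2}\Delta^{-1}\Gamma^{1/2}$, which is at least $\Gamma$. With eigenvalues in decreasing order, this gives $\lambda_k(\tilde\Gamma)\ge\lambda_k(\Gamma)$ for all $k$. Thus
\[
\lambda_1(\tilde\Gamma)=N-\sum_{k\ge2}\lambda_k(\tilde\Gamma)\le N-\tr\Gamma+\lambda_1(\Gamma)\le N+1-\tr\Gamma .\qedhere
\]
\end{proof}

Now take any reciprocal observer network. The trajectory (\ref{signal}) satisfies
\[
\dot q=Wp,\qquad\dot p=-Kq,
\]
and (\ref{consensus}) gives $q_j(0)\ne0$ and $y_j(t)=q_j(t)/q_j(0)$. Choose an orthogonal matrix $U$ such that
\[
U^TW^{1/2}KW^{1/2}U=\diag(\nu_1^2,\ldots,\nu_N^2),\qquad\nu_k>0.
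\]
Put $B=W^{1/2}U$ and $h=B^{-1}q(0)$. By rotating the basis within each eigenspace, we can arrange that the indices $k$ with $h_k\ne0$ have distinct frequencies $\nu_k$. For some real numbers $h_k'$,
\[
q_j(t)=\sum_kB_{jk}(h_k\cos\nu_kt+h_k'\sin\nu_kt),
\]
and so $\overline{q_j^2}\ge\frac12\sum_kB_{jk}^2h_k^2$. Let $\beta_j^T$ be the $j$th row of $B$, scaled to unit length. Then $\beta_j^Th\ne0$, and the inequality $\overline{q_j^2}\le\eta_0q_j(0)^2$ yields
\begin{equation}\label{row}
\sum_k\beta_{jk}^2h_k^2\le2\eta_0(\beta_j^Th)^2,\qquad j=1,\ldots,N.
\end{equation}

The graph enters through the identity $BB^T=W$, which shows that $\beta_i^T\beta_j=0$ for distinct non-adjacent nodes. Let $d,v_1,\ldots,v_N$ attain the maximum in (\ref{theta}). For each pair $i\ne j$, either $\beta_i^T\beta_j=0$ or $v_i^Tv_j=0$. Hence the vectors $\beta_j\otimes v_j$ are orthonormal. Define
\[
\Gamma=\sum_j(d^Tv_j)^2\beta_j\beta_j^T .
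\]
Then $\Gamma\ge0$ and $\tr\Gamma=\vartheta(G)$. Also $\Gamma\le I$, since for every $w\in\rbb^N$ Bessel's inequality gives
\[
w^T\Gamma w=\sum_j\big((w\otimes d)^T(\beta_j\otimes v_j)\big)^2\le\|w\|^2 .
\]
Multiplying (\ref{row}) by $(d^Tv_j)^2$ and summing over $j$, we obtain $h^T\Delta h\le2\eta_0h^T\Gamma h$. By Lemma \ref{L1},
\[
0<h^T\Gamma h\le(N+1-\vartheta(G))\,h^T\Delta h\le2\eta_0(N+1-\vartheta(G))\,h^T\Gamma h .
\]
Only the zero pattern of $W$ was used. If $W$ is diagonal, we may therefore replace $G$ by the graph with no edges, whose Lov\'asz number is $N$. In view of (\ref{scaling}), this proves the following theorem.

\begin{theorem}\label{T1}
Every reciprocal observer network on $(G,\mathcal P)$ satisfies
\[
\eta\ge\frac1{2(N+1-\vartheta(G))}.
\]
If its matrix $W$ is diagonal, then $\eta\ge1/2$.
\end{theorem}

\begin{remark}\label{R2}
In the networks of \cite{P3,P4}, each diagonal block of $R$ is a multiple of the identity and the elements are coupled only through their output quadratures. These networks are reciprocal with diagonal $W$, so no choice of graph or weights brings their error below $1/2$. The same bound holds when $K=W$, which is the form of the cavity chain in \cite{PH1} after a rotation at each node. Indeed, in that case $q(t)=\cos(Kt)q(0)+\sin(Kt)p(0)$, and so $\overline{\|q\|^2}\ge\frac12\|q(0)\|^2$.
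\end{remark}

\section{Constructing a Reciprocal Observer Network}\label{S4}
Partition the nodes into $\ell=\bar\chi(G)$ cliques and put $n=N+1-\ell$. Number the nodes so that $1\in\mathcal P$. Choose one \emph{leader} in each clique, with node $1$ among the leaders, and let $r(j)$ be the leader of the clique containing $j$. The other $n-1$ nodes form the set $\mathcal F$ of \emph{followers}.

The leaders will be joined so stiffly that they move as one mass. The followers will act as masses attached to it, and will spread its motion equally over $n$ frequencies. A change of variables inside each clique will then hide the motion of each attached mass from the corresponding output. The first step is Foster's synthesis \cite{F24} in the following form.

\begin{lemma}\label{L2}
Let $0<\nu_1<\cdots<\nu_n$. There are positive numbers $m_0$ and $m_j,k_j$, $j\in\mathcal F$, such that the solution of
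\begin{equation}\label{foster}
m_0\ddot Q=-Q+\sum_{j\in\mathcal F}k_j(X_j-Q),\qquad m_j\ddot X_j=-k_j(X_j-Q),
\end{equation}
started at rest with all positions equal to one, satisfies $Q(t)=\frac1n\sum_{k=1}^n\cos\nu_kt$.
\end{lemma}
\begin{proof}
Let $\Phi(w)=\frac1n\sum_k\nu_k^2/(w+\nu_k^2)$. Between consecutive poles, $\Phi$ decreases from $+\infty$ to $-\infty$ with $\Phi'<0$. Its $n-1$ zeros are thus simple and negative, and we label them $-\lambda_j$, $j\in\mathcal F$. Since $\Phi(0)=1$, partial fractions give
\[
\frac1{w\Phi(w)}=\frac1w+m_0+\sum_{j\in\mathcal F}\frac{k_j}{w+\lambda_j},\qquad
m_0=\frac n{\sum_k\nu_k^2},\qquad k_j=\frac{-1}{\lambda_j\Phi'(-\lambda_j)}>0 .
\]
Set $m_j=k_j/\lambda_j$. By (\ref{foster}), $1-Q$ is the unit step response of the transfer function
\[
\Big(1+m_0s^2+\sum_{j\in\mathcal F}\frac{k_js^2}{s^2+\lambda_j}\Big)^{-1}=\Phi(s^2).
\]
This step response is $1-\frac1n\sum_k\cos\nu_kt$.
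\end{proof}

Fix distinct frequencies $\nu_k\in[1,2]$ and the corresponding constants from Lemma \ref{L2}. Let $M$ be the diagonal matrix with entry $m_0/\ell$ at each leader and $m_j$ at each follower $j$. For $0<\delta<1$, define the invertible matrix $T_\delta$ by
\[
(T_\delta X)_j=(1-\delta)X_{r(j)}+\delta X_j .
\]
The observer Hamiltonian is specified by
\begin{align}
W&=T_\delta M^{-1}T_\delta^T,\label{W}\\
q^TKq&=q_1^2+\delta\sum_{j\in\mathcal P}q_j^2+\delta^{-2}\sum_{j\in\mathcal F}k_j(q_j-q_{r(j)})^2+\delta^{-1/2}\sum_{\{i,j\}\in E}(q_i-q_j)^2 .\label{K}
\end{align}
Both matrices are positive definite. Both respect the graph; in particular, $W$ is block diagonal with one block for each clique.

Let $\one$ be the vector of ones. We take $C_{oj}=[1\ \ 0]$, and we take $b$ to have position part $-K\one$ and momentum part zero. By (\ref{K}), $b$ is supported on $\mathcal P$. Then $q(0)=\one$ and $p(0)=0$ in (\ref{signal}), so (\ref{consensus}) holds exactly for every $\delta$.

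To find the error, substitute $q=T_\delta X$ into $\ddot q=-WKq$. Since $T_\delta\one=\one$, we get
\[
\ddot X=-\mathcal K_\delta X,\qquad X(0)=\one,\qquad\dot X(0)=0,\qquad\mathcal K_\delta=M^{-1}T_\delta^TKT_\delta .
\]
The matrix $\mathcal K_\delta$ is self-adjoint and positive for the inner product defined by $M$. As $\delta\to0$,
\[
T_\delta^TKT_\delta=K_0+\delta^{-1/2}K_1+O(\delta^{1/2}),
\]
where
\[
X^TK_0X=X_1^2+\sum_{j\in\mathcal F}k_j(X_j-X_{r(j)})^2,\qquad
X^TK_1X=\sum_{\{i,j\}\in E}(X_{r(i)}-X_{r(j)})^2 .
\]
Because $G$ is connected, the null space $\mathcal S$ of $K_1$ consists of the vectors whose leader components have a common value $Q$. It has dimension $n$ and contains $\one$. Restricting the forms $M$ and $K_0$ to $\mathcal S$ gives precisely the system (\ref{foster}). Let $\mathcal K_{\mathcal S}$ be the matrix of this restricted system. By Lemma \ref{L2}, its $n$ eigenvalues are $\nu_1^2,\ldots,\nu_n^2$.

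With respect to $\mathcal S$ and its $M$-orthogonal complement,
\[
\mathcal K_\delta=\begin{bmatrix}\mathcal K_{\mathcal S}+O(\delta^{1/2})&O(1)\\O(1)&\delta^{-1/2}\mathcal K_\perp+O(1)\end{bmatrix},\qquad\mathcal K_\perp>0 .
\]
Block inversion shows that $\mathcal K_\delta^{-1}\to\diag(\mathcal K_{\mathcal S}^{-1},0)$. The non-zero eigenvalues of this limit are simple. Hence $\mathcal K_\delta$ has $n$ eigenvalues $\nu_k(\delta)^2\to\nu_k^2$, whose spectral projections converge to those of $\mathcal K_{\mathcal S}$. We call these the slow modes.

Since $\one\in\mathcal S$, the component of $X(0)$ in the other modes tends to zero. The $M$-norm of this component never exceeds its initial value, because $X(t)=\cos(t\mathcal K_\delta^{1/2})\one$. For the same reason $X(t)$ is bounded uniformly in $t$ and $\delta$, and so
\[
y_j(t)-X_{r(j)}(t)=\delta\big(X_j(t)-X_{r(j)}(t)\big)=O(\delta).
\]
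Combining these facts with Lemma \ref{L2}, we find that for every node $j$,
\[
\sup_{t\ge0}\Big|y_j(t)-\frac1n\sum_{k=1}^n\cos\big(\nu_k(\delta)t\big)\Big|\to0\qquad\text{as }\delta\to0 .
\]
The frequencies $\nu_k(\delta)$ are distinct for small $\delta$, so $\eta_0\to1/(2n)$. Together with (\ref{scaling}), (\ref{sandwich}) and Theorem \ref{T1}, this gives our main result.

\begin{theorem}\label{T2}
For every connected graph $G$ on $N$ nodes and every non-empty $\mathcal P$,
\[
\frac1{4\mu(G)+2}\le\frac1{2(N+1-\vartheta(G))}\le\erec(G,\mathcal P)\le\frac1{2(N+1-\bar\chi(G))}\le\frac1{2\mu(G)+2}.
\]
If $\alpha(G)=\bar\chi(G)$, and in particular if $G$ is perfect, then
\[
\erec(G,\mathcal P)=\frac1{2(N+1-\alpha(G))}.
\]
If $G$ is bipartite, this value is $1/(2\mu(G)+2)$.
\end{theorem}

\begin{remark}
As in \cite{P4}, the matrix (\ref{K}) is a grounded Laplacian with a positive weight on every edge. The new ingredient is the momentum coupling (\ref{W}). By Remark \ref{R1}, the resulting value is optimal among all observer networks, reciprocal or not, when $G$ is complete. It is within a factor of two of that optimum whenever $G$ has a perfect matching. The value is approached as $\delta\to0$ and $\kappa\to\infty$, and we do not claim that it can be reached with bounded coupling strengths.
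\end{remark}

\section{Non-Reciprocal Observer Networks}
We now drop reciprocity. Let $\mathcal I$ be a maximum independent set, list its nodes first, and put $\tau=N-\alpha(G)$. At each $j\in\mathcal I$, a linear canonical change of variables makes $R_{jj}=\omega_jI$ with $\omega_j>0$. The submatrix $R_{\mathcal I}$ of $R$ belonging to these nodes is then diagonal. Take a block Cholesky factorization
\begin{equation}\label{chol}
R=LL^T,\qquad L=\begin{bmatrix}R_{\mathcal I}^{1/2}&0\\L_1&L_2\end{bmatrix},
\end{equation}
and define $\xi(t)$ by $x(t)=\Theta L\xi(t)$. Then
\begin{equation}\label{skew}
\dot\xi=A\xi,\qquad A=L^T\Theta L=D+F,
\end{equation}
where
\[
D=\diag\big((\omega_jJ)_{j\in\mathcal I},\,0\big),\qquad F=[L_1\ \ L_2]^T\diag(J,\ldots,J)[L_1\ \ L_2].
\]
The matrix $F$ is skew-symmetric and has rank at most $2\tau$.

For $j\in\mathcal I$ we have $x_j=\sqrt{\omega_j}J\xi_j$. Thus $y_j(t)=e_j^T\xi(t)/e_j^T\xi(0)$ for a unit vector $e_j$ supported in the $j$th block. Let $\Pi=\sum_{j\in\mathcal I}e_je_j^T$. Every rank one orthogonal projection $P$ on $\rbb^2$ satisfies $PJ+JP=J$, so
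\begin{equation}\label{anti}
\Pi D+D\Pi=D .
\end{equation}

\noindent{\bf A Lower Bound}

Since $A$ is real, skew-symmetric and non-singular, we can write
\[
\xi(t)=\sum_{k=1}^n\mathrm{Re}\big(a_ke^{\ii\nu_kt}v_k\big),\qquad a_k>0,\qquad0<\nu_1<\cdots<\nu_n,
\]
where the complex vectors $v_k$ are orthonormal and $Av_k=\ii\nu_kv_k$. The $\nu_k$ are the frequencies present in $x(t)$, and we call $\nu_n/\nu_1$ the \emph{frequency ratio} of the network. It is at most the condition number of $R$.

The number $\gamma_k=\|\Pi v_k\|^2$ measures how visible mode $k$ is in the outputs on $\mathcal I$. The next lemma shows that at most $2\tau$ modes of comparable frequency can be nearly invisible.

\begin{lemma}\label{L3}
Suppose that $2\tau+1$ of these modes have $\gamma_k\le\gamma$ and have frequencies in an interval $[\nu',\nu'']$. Then $\nu'\le2(2\tau+1)\gamma\nu''$.
\end{lemma}
\begin{proof}
By (\ref{anti}),
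\[
\Xi:=\Pi A+A\Pi-A=\Pi F\Pi-(I-\Pi)F(I-\Pi).
\]
This matrix is real and skew-symmetric, with rank at most $4\tau$. The spectrum of the Hermitian matrix $-\ii\Xi$ is symmetric about zero, so it has at most $2\tau$ negative eigenvalues.

Let $V$ have the given $2\tau+1$ eigenvectors as its columns. Let $\Omega$ be the diagonal matrix of their frequencies, and put $\Gamma=V^*\Pi V$. From $AV=\ii V\Omega$ and $V^*A=\ii\Omega V^*$, we obtain
\[
V^*(-\ii\Xi)V=\Gamma\Omega+\Omega\Gamma-\Omega .
\]
This compression has size $2\tau+1$, so it cannot be negative definite. Hence some unit vector $w$ satisfies
\[
\nu'\le w^*\Omega w\le w^*(\Gamma\Omega+\Omega\Gamma)w\le2\|\Gamma\|\nu'' .
\]
Finally, $\|\Gamma\|\le\tr\Gamma\le(2\tau+1)\gamma$.
\end{proof}

Suppose the frequency ratio is at most $\rho$, where $\rho\ge3$. Using natural logarithms, set
\[
\Lambda=\sqrt{\log\rho}>1,\qquad\gamma=\frac1{2(2\tau+1)\Lambda},\qquad\mathcal J=\{k:\gamma_k\le\gamma\}.
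\]
By Lemma \ref{L3}, any interval $[\nu,\Lambda\nu)$ contains the frequencies of at most $2\tau$ modes in $\mathcal J$. Therefore
\[
|\mathcal J|\le2\tau\Big(1+\frac{\log\rho}{\log\Lambda}\Big).
\]
We apply the triangle inequality to the modes in $\mathcal J$, orthonormality to the others, and then the Cauchy--Schwarz inequality:
\[
\|\Pi\xi(0)\|\le\sum_{k\in\mathcal J}a_k\sqrt{\gamma_k}+\Big(\sum_{k\notin\mathcal J}a_k^2\Big)^{1/2}
\le\Big(|\mathcal J|+\frac1\gamma\Big)^{1/2}\Big(\sum_ka_k^2\gamma_k\Big)^{1/2}.
\]
On the other hand, $\Pi\xi(0)\ne0$ and
\[
\frac12\sum_ka_k^2\gamma_k=\overline{\|\Pi\xi\|^2}\le\eta_0\|\Pi\xi(0)\|^2 .
\]
It follows that
\[
\frac1{2\eta_0}\le|\mathcal J|+\frac1\gamma\le(2\tau+1)\Big(3\Lambda+\frac{\log\rho}{\log\Lambda}\Big)\le5(2\tau+1)\frac{\log\rho}{\log\log\rho},
\]
where the last step uses $\log\log\rho\le\sqrt{\log\rho}$. Since $\tau\le2\mu(G)$ by (\ref{sandwich}), we arrive at the following bound.

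\begin{theorem}\label{T3}
Let $\rho\ge3$. Every observer network on $(G,\mathcal P)$ with frequency ratio at most $\rho$, reciprocal or not, satisfies
\[
\eta\ge\frac{1}{10(4\mu(G)+1)}\,\frac{\log\log\rho}{\log\rho}.
\]
\end{theorem}

\begin{remark}
By Theorems \ref{T2} and \ref{T3}, such a network improves on $\erec(G,\mathcal P)$ by a factor of at most $20\log\rho/\log\log\rho$. If $\mathcal P$ contains every node, then in Section \ref{S4} we may replace $X(0)=\one$ by its projection onto the slow modes, adjusting $b$ and the output gains accordingly. The limiting error is unchanged, and the frequency ratio is at most $3$ for small $\delta$. Thus for this $\mathcal P$ and each fixed $\rho\ge3$, the optimal error over all networks with frequency ratio at most $\rho$ has order $1/(\mu(G)+1)$.
\end{remark}

\noindent{\bf A Matching Construction}

Let $G_m$ consist of $2m$ independent nodes and two \emph{hubs}, each hub being adjacent to every other node. Let $\mathcal P$ contain all $N=2m+2$ nodes. Then $\alpha(G_m)=\bar\chi(G_m)=2m$, and Theorem \ref{T2} gives $\erec=1/6$. Also $\mu(G_m)=\tau=2$, so the matrix $F$ in (\ref{skew}) may have rank four. We will use rank two to create $m$ nearly invisible modes. The remaining rank two will add one combination of these modes to every output.

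Below, $m$ is large, the constants in $O(\cdot)$ are absolute, and $g\wedge h=gh^T-hg^T$. On $\rbb^{4m}$, let $e_1,\ldots,e_{2m}$ be the first coordinate vectors of the $2m$ blocks of size two, and let $\Pi$ be the orthogonal projection onto their span.

\begin{lemma}\label{L4}
There is a matrix $S=D_0+f'\wedge f''$ on $\rbb^{4m}$, where $D_0$ is block diagonal with each block a positive multiple of $J$, which has the following properties. It has simple eigenvalues $\ii\nu_k$ with $0<\nu_1<\cdots<\nu_m$ and $\nu_m/\nu_1<m^{8m}$. Moreover, $\dot\zeta=S\zeta$ has a real solution of unit norm which contains only these frequencies and satisfies, for all $t$,
\[
\zeta(0)^T\zeta(t)=\varphi(t):=\frac1m\sum_{k=1}^m\cos\nu_kt,\qquad\|\Pi\zeta(t)\|=O(m^{-3/2}).
\]
\end{lemma}
\begin{proof}
Put $\Lambda=m^2$, $\omega_l=\Lambda^{4l}$ and $f_l=\sqrt{\Lambda\omega_l}$ for $l=1,\ldots,m$. Consider the skew-Hermitian system
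\begin{equation}\label{gyro}
\dot Z_l=\omega_lY_l-\ii f_l\sum_{k=1}^mf_kZ_k,\qquad\dot Y_l=-\omega_lZ_l .
\end{equation}
Regard it as a real system with blocks $(\mathrm{Re}\,Z_l,\mathrm{Re}\,Y_l)$ and $(\mathrm{Im}\,Z_l,\mathrm{Im}\,Y_l)$. Its matrix $S$ has the stated form, where $f'$ and $f''$ carry the numbers $f_l$ in the coordinates $\mathrm{Re}\,Z_l$ and $\mathrm{Im}\,Z_l$ respectively. The projection $\Pi$ selects $Z$.

Let $\nu$ be real and different from $0$ and all $\pm\omega_l$. An eigenvector of (\ref{gyro}) for the eigenvalue $\ii\nu$ must have $\sum_kf_kZ_k\ne0$, and we scale it so that this sum is one. The eigenvalue equations are then equivalent to
\begin{equation}\label{eig}
Z_l=\frac{\nu f_l}{\omega_l^2-\nu^2},\qquad Y_l=\frac{\ii\omega_lf_l}{\omega_l^2-\nu^2},\qquad
\psi(\nu):=\sum_{l=1}^m\frac{\Lambda\nu\omega_l}{\omega_l^2-\nu^2}=1 .
\end{equation}
On the interval $\omega_k/(2\Lambda)\le\nu\le2\omega_k/\Lambda$, we have $|\omega_l^2-\nu^2|\ge\frac34\max(\omega_l^2,\nu^2)$ for every $l$. The $k$th term of $\psi$ is at most $2/3$ at the left end of this interval and at least $2$ at the right end. The $l$th term is $O(\omega_k/\omega_l)$ for $l>k$ and $O(\Lambda^2\omega_l/\omega_k)$ for $l<k$, so these terms total $O(\Lambda^{-2})$. Hence the interval contains a solution $\nu_k$ of $\psi(\nu)=1$, and
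\[
\nu_m/\nu_1\le4\Lambda^{4(m-1)}<m^{8m}.
\]
By (\ref{eig}), $\ii\nu_k$ is a simple eigenvalue of (\ref{gyro}). Since $\psi$ is odd, $-\ii\nu_k$ is not an eigenvalue of (\ref{gyro}). The spectrum of $S$ is that of (\ref{gyro}) together with its complex conjugate, so $\ii\nu_k$ is also simple for $S$.

At $\nu=\nu_k$, we have $|Y_k|^2\ge\Lambda/\omega_k$, and therefore
\[
\frac{|Z_l|^2}{|Y_k|^2}=
\begin{cases}O\big(\Lambda^{-2}(\omega_k/\omega_l)^3\big),&l\ge k,\\ O\big(\Lambda^2\omega_l/\omega_k\big),&l<k.\end{cases}
\]
Summing over $l$ gives $\|Z\|=O(\Lambda^{-1})\|(Z,Y)\|$. Let $\zeta_k(t)$ be $e^{\ii\nu_kt}$ times the normalized eigenvector, viewed as a real vector, and put $\zeta=m^{-1/2}\sum_k\zeta_k$. Orthogonality of the complex eigenvectors gives $\|\zeta(t)\|=1$ and $\zeta(0)^T\zeta(t)=\varphi(t)$. Finally, $\|\Pi\zeta(t)\|=O(\sqrt m/\Lambda)=O(m^{-3/2})$.
\end{proof}

Put $\epsilon=m^{-3/2}$ and
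\[
a=\frac1{\sqrt{2m}}\sum_{j=1}^{2m}e_j,\qquad w=a-\zeta(0),\qquad U=I-\frac{2ww^T}{\|w\|^2}.
\]
The reflection $U$ maps $\zeta(0)$ to $a$. Thus $\hat\xi=U\zeta$ is the trajectory of the matrix $USU$ which starts at $a$. Lemma \ref{L4} gives, uniformly in $t$,
\[
\|w\|^2=2+O(\epsilon),\qquad e_j^Tw=(2m)^{-1/2}+O(\epsilon),\qquad w^T\zeta(t)=-\varphi(t)+O(\epsilon).
\]
Consequently,
\begin{equation}\label{outputs}
e_j^T\hat\xi(t)=(2m)^{-1/2}\varphi(t)+O(\epsilon),\qquad w^T\hat\xi(t)=\varphi(t)+O(\epsilon).
\end{equation}
Since $S$ is skew-symmetric, $USU=S+w\wedge h$ with $h=2Sw/\|w\|^2$. With $\delta=\epsilon/\|f'\|$, we can rewrite this as
\begin{gather*}
USU=D_0+g_1\wedge h_1+g_2\wedge h_2,\\
g_1=w,\qquad h_1=h-f''/\delta,\qquad g_2=w+\delta f',\qquad h_2=f''/\delta .
\end{gather*}
Consider the $N$ functions $e_j^T\hat\xi$, $g_1^T\hat\xi$ and $g_2^T\hat\xi$, each divided by its initial value. By (\ref{outputs}), each of them equals $\varphi(t)+O(1/m)$. Since $\overline{\varphi^2}=1/(2m)$, each has mean square $1/(2m)+O(m^{-3/2})$.

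It remains to realize these functions as the outputs of a network. In (\ref{chol}), let $R_{\mathcal I}$ have a block $\omega I$ for each block $\omega J$ of $D_0$. Let $L_1$ have rows $g_1^T,h_1^T,g_2^T,h_2^T$, and let $L_2=\theta I$ with $\theta>0$. Then $R=LL^T$ is positive definite and respects $G_m$. As $\theta\to0$ with $m$ fixed,
\[
A=L^T\Theta L\to\diag(USU,0).
\]
The eigenvalues $\ii\nu_k$ of this limit are simple, so they and their eigenvectors perturb continuously. Replacing each mode of $(\hat\xi,0)$ by the corresponding perturbed mode gives a solution $\xi$ of (\ref{skew}). Its $m$ frequencies and their amplitude vectors converge to those of $(\hat\xi,0)$.

Set $u=\Theta L\xi(0)$ and $b=-Ru$, which is permitted because $\mathcal P$ contains every node. Since $L\xi=\Theta^{-1}x$ and $\Theta$ is block diagonal, the first component of the $j$th block of $L\xi$ is a linear function of $x_j$ alone. We take this function as the $j$th output, scaled so that (\ref{consensus}) holds. Its defining row of $L$ is a multiple of $(e_j^T,0)$ at an independent node, and tends to $(g_i^T,0)$ at hub $i$. Hence, for small enough $\theta$, we have $\eta_0=1/(2m)+O(m^{-3/2})$ and the frequency ratio is less than $m^{8m}$.

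For $\rho=m^{8m}$, we have $\log\log\rho/\log\rho\ge1/(8m)$. An application of (\ref{scaling}) now completes the proof of the following theorem.

\begin{theorem}\label{T4}
Let $G=G_m$, and let $\mathcal P$ contain all $N=2m+2$ nodes. Then $\erec(G,\mathcal P)=1/6$. However, as $m\to\infty$, there are non-reciprocal observer networks on $(G,\mathcal P)$ with frequency ratio at most $\rho=m^{8m}$ and
\[
\eta=\frac{1+o(1)}{N}\le(4+o(1))\frac{\log\log\rho}{\log\rho}.
\]
In particular, the dependence on $\rho$ in Theorem \ref{T3} is sharp up to a constant factor on this family.
\end{theorem}

\begin{remark}
Two questions are left open. One is the exact reciprocal optimum when $\vartheta(G)<\bar\chi(G)$. The other is the non-reciprocal optimum with unrestricted frequency ratio on a general graph with small matching number, such as a star.
\end{remark}

\section{Illustrative Example}
Take two adjacent elements, with the plant coupled to the first. For $\nu_1=1$ and $\nu_2=\sqrt3$, Lemma \ref{L2} gives $m_0=1/2$, $k_2=1/4$ and $m_2=1/6$. There is one clique and one link to the plant, so the second and fourth terms in (\ref{K}) can be omitted. With $\delta=1/10$, we obtain
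\[
K=\begin{bmatrix}26&-25\\-25&25\end{bmatrix},\qquad
W=\begin{bmatrix}2&1.8\\1.8&1.68\end{bmatrix},\qquad
WK=\begin{bmatrix}7&-5\\4.8&-3\end{bmatrix}.
\]
Solving $\ddot q=-WKq$ with $q(0)=\one$ and $\dot q(0)=0$ gives
\[
y_1(t)=0.5\cos t+0.5\cos\sqrt3t,\qquad y_2(t)=0.6\cos t+0.4\cos\sqrt3t .
\]
The mean squares are $0.25$ and $0.26$. Thus $\eta\to0.26$ under the scaling (\ref{scaling}), against the optimal value $1/4$.

The example in \cite{P4} has five elements on the complete graph. There, $y_j(t)=\cos\sqrt{20}\,t$ at every node, so $\eta_0=1/2$. The table compares the construction of \cite{P4} with Theorem \ref{T2} on four graphs with five nodes. The last row uses $\vartheta(C_5)=\sqrt5$ from \cite{L79}.

\begin{center}
\begin{tabular}{lccccc}
\hline
Graph&$\alpha$&$\vartheta$&$\bar\chi$&$\eta$ for \cite{P4}, any weights&$\erec$\\
\hline
Complete&1&1&1&$\ge1/2$&$1/10$\\
Chain&3&3&3&$\ge1/2$&$1/6$\\
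Star&4&4&4&$\ge1/2$&$1/4$\\
Cycle&2&$\sqrt5$&3&$\ge1/2$&between $1/(12-2\sqrt5)$ and $1/6$\\
\hline
\end{tabular}
\end{center}

As $N$ grows, the reciprocal optimum tends to zero on the complete graph, the chain and the cycle. On the star it remains $1/4$, however many elements are added and however many of them are coupled to the plant.

\end{document}
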